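# CBO with a stochastic rate of information can be steered away from every global minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almi, Baldi, Morandotti and Solombrino proved that mean-field Consensus-Based Optimization (CBO) with an evolving rate of information concentrates around a unique global minimizer, for every admissible information dynamics. We show that uniqueness cannot be removed. Let $d\ge2$ and $0<\varsigma^2d<2$, where $\varsigma$ is the noise strength. Take any coercive $C^2$ energy of polynomial growth with finitely many, and at least two, global minimizers, all nondegenerate. For every point $z$ on the segment joining a closest pair of minimizers, we construct an admissible information dynamics and an initial information law that hold the swarm arbitrarily close to $z$. This holds for all large times, all large inverse temperatures, and an open set of initial position laws. The information dynamics is tailored to the problem, but it never observes the agents' positions. With two minimizers, and initial laws whose support contains one of them, the segment is exactly the set of points that can be attained in this way.

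## 1. Introduction

Consensus-Based Optimization [5, 14] minimizes an energy $\mathcal E\colon\mathbb R^d\to[0,+\infty)$ by letting a noisy swarm drift towards its Gibbs mean. For a probability measure $\mu$, the Gibbs mean at inverse temperature $n$ and the plain mean are
$$
f_n(\mu)=\frac{\int x\,e^{-n\mathcal E(x)}\,d\mu}{\int e^{-n\mathcal E(x)}\,d\mu},\qquad e(\mu)=\int x\,d\mu .
$$
Global convergence in mean-field law was proved in [7] for energies with a unique minimizer.

In [1], each agent also carries a rate of information $\Lambda_t\in[0,1]$, which decides how much it follows $f_n$ rather than the crowd:
$$
\begin{cases}
dX_t=(m_t-X_t)\,dt+\varsigma|m_t-X_t|\,dB_t,\qquad m_t=\Lambda_tf_n(\rho_t)+(1-\Lambda_t)e(\rho_t),\\
d\Lambda_t=\mathcal T_{\Sigma_t}(X_t,\Lambda_t)\,dt,\qquad \Sigma_t=\operatorname{Law}(X_t,\Lambda_t),\quad\rho_t=\operatorname{Law}(X_t).
\end{cases}\tag{1.1}
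$$
The main result there, [1, Theorem 4.5], applies to every operator $\mathcal T$ satisfying conditions (T1)–(T3) below. Suppose that $\varsigma^2d<2$, that $\mathbb E(\Lambda_0)>0$, and that the minimizer $a$ is unique and lies in the support of $\rho_0$. Under growth and moment assumptions, for each $\varepsilon>0$ there is then a time $T_\varepsilon$ such that $\mathbb E|X_{T_\varepsilon}-a|^2\le\varepsilon$ for all large $n$. The case of several targets is one of the directions proposed in [1].

One might expect that, with several minimizers, the swarm simply selects one of them, apart from exceptional symmetric situations. The closest counterexample we know is of this exceptional kind. Fornasier and Sun [9] observe that classical CBO, started symmetrically in an even one-dimensional double well, keeps its consensus point at the midpoint. The methods of [4, 9] for several minimizers modify the algorithm. The long-time results of [10] require the noise to be exponentially small in $n$, and those of [3, 6] concern variants with nonvanishing noise.

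We show that for (1.1) the failure is stable, needs no symmetry, and persists as $n\to\infty$. Throughout, $d\ge2$, $0<\varsigma^2d<2$, and $\mathcal E$ satisfies (E1)–(E2) below. Our contributions are the following.

- **(i)** For *every* such energy with at least two minimizers, a suitable choice of $\mathcal T$ and of the initial information holds the swarm near any prescribed point between a closest pair of minimizers. This holds on an open set of initial position laws, uniformly in large $t$ and $n$ (Theorem 3.1 and Corollary 5.1).
- **(ii)** With two minimizers, the swarm need not start near the prescribed point. From almost every initial mean, it can be led to any point of the nearer half of the segment (Corollary 5.2). No point off the segment can be attained if the initial support contains a minimizer (Proposition 4.1).
- **(iii)** If the minimizer is unique but the other wells lie only $g$ higher, an inverse temperature of order $1/g$ can be necessary even to lower the energy of the mean by a fixed amount (Corollary 5.3).

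For large $n$, the Gibbs mean compares the densities of the swarm at the minimizers, however small they are. We control these densities through the timing of information. After a long period of near ignorance, the tail of the swarm is an explicit power law. A faint pulse of information then emits a new tail, which is much larger at the nearest minimizer $a$ than at the others. Next, a tiny group of *scouts* is almost fully informed for a short time. Their noise degenerates at their target $a$, so they reach another minimizer $b$ before they reach $a$. Once their information is withdrawn, there is a window in which $f_n$ is close to $b$. Informing the crowd once while $f_n\approx a$ and once while $f_n\approx b$ contracts its mean towards any chosen convex combination of the two.

The lognormal law of an agent with a frozen target is well known; see [8] for its moments and [15] for a recent use. The other tools are classical heat kernel estimates. Stabilization by periodic forcing goes back to Kapitza's pendulum, although no result of that theory is used here.

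**Outlook.** Our operators $\mathcal T$ are adversarial. They have very large Lipschitz constants and keep most agents at a very low level of information. We make no claim about constant information, finitely many agents, or $d=1$. With three or more minimizers, we do not determine the full set of attainable points.

## 2. Preliminaries

### 2.1. Notation and assumptions

We write $m_1(\mu)=\int|x|\,d\mu$, and $W_p$ for the Wasserstein distance on $\mathcal P_p$. Inequalities between densities hold almost everywhere. We set
$$
s=\frac1{\varsigma^2}-\frac d2+1>1,\qquad \kappa=d+s,\qquad q=s+1\in(2,2s).
$$
Following [1], we call $\mathcal T$ *admissible* if:

- **(T1)** $\mathcal T_\Psi(x,\lambda)$ is Lipschitz in $(\Psi,x,\lambda)$, with the distance $W_1$ on $\Psi$;
- **(T2)** there is $\theta_0>0$ such that $\lambda+\theta_0\mathcal T_\Psi(x,\lambda)\in[0,1]$ for all $\Psi,x,\lambda$;
- **(T3)** $\mathcal T_\Psi(x,0)>0$ for all $\Psi,x$.

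On the energy we assume:

- **(E1)** $\mathcal E\in C^2(\mathbb R^d;[0,+\infty))$, its zero set $\mathcal M$ is finite and nonempty, and $\nabla^2\mathcal E$ is positive definite on $\mathcal M$;
- **(E2)** $\nabla\mathcal E$ grows at most polynomially, and $c|x|^\nu-C\le\mathcal E(x)\le C(1+|x|^\nu)$ for some $c,C,\nu>0$.

We allow the weight in $f_n$ to be $e^{-n\mathcal E-\psi}$, where $\psi$ is Lipschitz and $\|\psi\|_\infty\le1$. This is needed only in Corollary 5.3.

Uniformly in $n$ and $\psi$,
$$
|f_n(\mu)|\le C(1+m_1(\mu)).\tag{2.1}
$$
Indeed, $\mathcal E^{1/\nu}$ and $e^{-n\mathcal E}$ are oppositely ordered, so for $\psi=0$ the Gibbs average of $\mathcal E^{1/\nu}$ is at most its $\mu$-average. Then (E2) gives (2.1), and $\psi$ costs at most a factor $e^2$.

The weight and its product with $x$ are bounded and Lipschitz. Hence $f_n$ is $W_1$-Lipschitz on sets of bounded first moment. By [1, Theorem 3.3], system (1.1) is then well posed for $X_0\in L^p$, $p\ge2$, and $t\mapsto\rho_t$ is $W_p$-continuous. With $e_t=e(\rho_t)$ and $f_t=f_n(\rho_t)$, we have
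$$
\dot e_t=\mathbb E(\Lambda_t)\,(f_t-e_t).\tag{2.2}
$$

For $a\in\mathcal M$ and a large parameter $L$, let $w_a=(\det\nabla^2\mathcal E(a))^{-1/2}$ and $U_a=B_{L^{-2}}(a)$.

**Lemma 2.1.** *For every large $L$ there is $n_L$ such that the following hold for $n\ge n_L$ and $\mu\in\mathcal P_1(\mathbb R^d)$, with $C$ independent of $L$.*

1. *If $A\ge e^{-L^4}$, $\mu\ge A\,dx$ on $U_a$, and $\mu\le L^{-2}A\,dx$ on every other $U_{a'}$, then $|f_n(\mu)-a|\le CL^{-2}$.*
2. *If $\epsilon\le1/2$ and on each $U_a$ the density of $\mu$ lies in $[(1-\epsilon)A_a,(1+\epsilon)A_a]$, with $A_a\ge e^{-L^4}$, then*
$$
\Big|f_n(\mu)-\frac{\sum_a w_aA_a\,a}{\sum_a w_aA_a}\Big|\le C(\epsilon+\|\psi\|_\infty+L^{-2}).
$$

*Proof.* For fixed $L$, Laplace's method gives $\int_{U_a}e^{-n\mathcal E}dx\sim(2\pi/n)^{d/2}w_a$. The supremum of $(1+|x|)e^{-n\mathcal E(x)}$ outside $\bigcup_aU_a$ is exponentially small in $n$. Both claims follow by splitting the integrals that define $f_n$. ∎

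### 2.2. Agents with a prescribed target

Given a continuous deterministic target $m_t$, consider
$$
dZ_t=(m_t-Z_t)\,dt+\varsigma|m_t-Z_t|\,dB_t.\tag{2.3}
$$
For $p\in\{2,q\}$ we have $\varsigma^2(d+p-2)<2$. Itô's formula and Young's inequality therefore give, for every $y\in\mathbb R^d$,
$$
\frac d{dt}\mathbb E|Z_t-y|^p\le-c\,\mathbb E|Z_t-y|^p+C|m_t-y|^p.\tag{2.4}
$$

If $m_t\equiv a$, we call $Z$ the *free motion centred at $a$*. For $a=0$, its generator in the coordinates $\xi=\log|x|$ and $\hat x=x/|x|$ is $\frac{\varsigma^2}2(\partial_\xi^2+\Delta_{\mathbb S^{d-1}})-\varsigma^2s\,\partial_\xi$. Its transition density is thus
$$
k_t(y,x)=\frac{|x|^{-d}}{\sqrt{2\pi\varsigma^2t}}\exp\Big(-\frac{(\log(|x|/|y|)+\varsigma^2st)^2}{2\varsigma^2t}\Big)\,\Gamma_{\varsigma^2t}(\hat y,\hat x),\tag{2.5}
$$
where $\Gamma$ is the transition density of Brownian motion on the sphere. Since $d\ge2$, $\Gamma_t$ is continuous and positive, and it tends uniformly to a positive constant as $t\to\infty$.

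On $\mathbb R^d\setminus\{a\}$ define the cylinder distance
$$
D_a(y,x)=\Big(\log^2\frac{|x-a|}{|y-a|}+\angle(y-a,x-a)^2\Big)^{1/2}.
$$
Varadhan's formula [11, Section 5.2] states that $2t\log\Gamma_t\to-\angle^2$ uniformly as $t\to0$. With (2.5), it gives the following for the free motion centred at $a$, as $\tau\to0$:
$$
\sup_{y\ne a,\ t\le\tau}\mathbb P_y\big(D_a(y,Z_t)\ge R\big)\le e^{-\frac{R^2-o(1)}{2\varsigma^2\tau}},\qquad
k_\tau(y-a,x-a)=e^{-\frac{D_a(y,x)^2+o(1)}{2\varsigma^2\tau}}.\tag{2.6}
$$
Here $R>0$ is fixed, and the second relation is locally uniform in $x,y\neq a$.

**Lemma 2.2.** *Let $Z,\tilde Z$ solve (2.3) with the same Brownian motion, and with targets at distance at most $\Delta>0$ on $[0,u]$. For $R\ge Cu$, outside an event of probability $e^{-cR^2/u}$,*
$$
\sup_{t\le u}\big(\Delta^2+|Z_t-\tilde Z_t|^2\big)\le e^R\big(\Delta^2+|Z_0-\tilde Z_0|^2\big).
$$

*Proof.* The drift and diffusion coefficients of $Z-\tilde Z$ are bounded by $C(\Delta+|Z-\tilde Z|)$. Hence $\log(\Delta^2+|Z-\tilde Z|^2)$ has bounded drift and bounded rate of quadratic variation. Apply the exponential martingale inequality. ∎

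Let $G_u(x)=u^{-d/2}e^{-|x|^2/u}$.

**Lemma 2.3.** *Suppose that $u\le1$ and $4r_0\le|m_t-x_0|\le K$ on $[0,u]$. For every starting point $y$, the law of $Z_u$ has a density $p(y,\cdot)$ on $B_{r_0}(x_0)$, and there*
$$
c\,G_{cu}(x-y)-Ce^{-c/u}\le p(y,x)\le C\,G_{Cu}(x-y)+Ce^{-c/u}.\tag{2.7}
$$
*Suppose in addition that $u$ is small, that $\mathbb P(|Z_0-V|>u)\le\epsilon$, and that the random variable $V$ has density $\tilde\rho$ on $B_{r_0}(x_0)$. Then the density $\rho_u$ of $Z_u$ satisfies, for $x\in B_{r_0/2}(x_0)$,*
$$
(1-C\sqrt u)\inf_{B_{u^{1/4}}(x)}\tilde\rho-\mathcal R\le\rho_u(x)\le(1+C\sqrt u)\sup_{B_{u^{1/4}}(x)}\tilde\rho+\mathcal R,\tag{2.8}
$$
*where $\mathcal R=Cu^{-d/2}(\epsilon+e^{-c/\sqrt u})$. The constants depend only on $r_0,K,d,\varsigma$.*

*Proof.* Modify the coefficients outside $U=B_{3r_0}(x_0)$ so that they are uniformly elliptic and bounded, with bounded spatial derivatives. The transition density $\tilde p$ of the modified diffusion satisfies the standard estimates [2, 13]
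$$
c\,G_{cu}(x-y)\le\tilde p(y,x)\le C\,G_{Cu}(x-y),\qquad|\nabla_y\tilde p(y,x)|\le Cu^{-1/2}G_{Cu}(x-y).
$$
The maximum principle for the forward equation gives $\int\tilde p(y,x)\,dy=1+O(u)$.

Split the path of either diffusion into excursions, each running from an entrance into $\overline B_{2r_0}(x_0)$ to the next exit from $U$. The two diffusions have the same kernel killed on $\partial U$, and this kernel obeys the Gaussian upper bound. An excursion starting on $\partial B_{2r_0}(x_0)$ thus contributes at most $Ce^{-c/u}$ to the density on $B_{r_0}(x_0)$. Each excursion lasts at least a fixed time with conditional probability at least $1/2$, so the expected number of excursions is bounded. An excursion starting inside $B_{2r_0}(x_0)$ can occur only at time zero, and it contributes equally to both densities. Therefore $|p-\tilde p|\le Ce^{-c/u}$, which gives (2.7).

Let $p_-(y)$ and $p_+(y)$ be the infimum and supremum of $\tilde p(\cdot,x)$ over $\overline B_u(y)$. By the gradient estimate, both have integral $1+O(\sqrt u)$ over $B_{u^{1/4}}(x)$. Outside this ball, both are at most $Cu^{-d/2}e^{-c/\sqrt u}$. Since $p_-(V)\le\tilde p(Z_0,x)\le p_+(V)$ outside an event of probability $\epsilon$, taking expectations gives (2.8). ∎

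## 3. Long-time behaviour and concentration between minimizers

For $x\notin\mathcal M$, set
$$
H(x)=\frac{\sum_{a\in\mathcal M}w_a|a-x|^{-\kappa}\,a}{\sum_{a\in\mathcal M}w_a|a-x|^{-\kappa}}.
$$
For distinct $a,b\in\mathcal M$, let $\mathcal U(a,b)$ be the open set of all $x\notin\mathcal M$ such that:

- **(U1)** $|x-a|<|x-a'|$ for every $a'\in\mathcal M\setminus\{a\}$;
- **(U2)** $D_a(x,b)<D_a(x,a')$ for every $a'\in\mathcal M\setminus\{a,b\}$;
- **(U3)** $H(x)\ne x$.

These conditions are checked in Section 5. Our main result is the following.

**Theorem 3.1.** *Let $d\ge2$ and $0<\varsigma^2d<2$, and assume (E1)–(E2). Let $a\neq b$ belong to $\mathcal M$, let $z\in[a,b]$, and let $\mu_0\in\mathcal P_q(\mathbb R^d)$ not be a Dirac mass. Suppose that the segment $S=[e(\mu_0),z]$ lies in $\mathcal U(a,b)$.*

*Then there is $\theta>0$ with the following property. For every $\varepsilon>0$ there exist an admissible $\mathcal T$, a probability measure $\sigma_0$ on $(0,1)$, a $W_q$-neighbourhood $\mathcal O$ of $\mu_0$, and $T_\varepsilon,n_\varepsilon$, such that the solution of (1.1) satisfies*
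$$
\operatorname{dist}(e(\rho_t),S)\le\varepsilon\quad\text{for }t\ge0,\qquad\mathbb E|X_t-z|^2\le\varepsilon\quad\text{for }t\ge T_\varepsilon,\tag{3.1}
$$
*whenever $\Sigma_0=\mu\otimes\sigma_0$ with $\mu\in\mathcal O$, $n\ge n_\varepsilon$, and $\|\psi\|_\infty\le\theta$.*

*Moreover, $\mathcal T_\Psi(x,\lambda)$ depends only on $\lambda$ and on the $\lambda$-marginal of $\Psi$, and $\Lambda_t$ is bounded below by a positive constant.*

In particular, the condition $\int_0^\infty\mathbb E(\Lambda_t)\,dt=+\infty$, which drives the convergence in [1], is satisfied. The theorem concerns the swarm: the Gibbs mean itself keeps returning close to both $a$ and $b$.

We first analyse one cycle of prescribed information. We then generate a sequence of cycles by an admissible operator.

### 3.1. One cycle of information

Write $z=(1-\beta)a+\beta b$. Given constants $\vartheta,\eta>0$ and a large $L$, set
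$$
h=e^{-L},\qquad\delta=L^{-20},\qquad\iota=e^{-L^5},\qquad\ell=\frac{L^2}{2\varsigma^2},\qquad\tau=\frac\vartheta\ell,
$$
$$
t_1=L^3,\quad t_2=t_1+\delta+1,\quad t_3=t_2+\delta,\quad t_4=t_3+(1+\eta)\tau,\quad T=t_4+\delta .
$$
Let $I_i=[t_i,t_i+\delta]$ for $i=1,2,4$, and let $I_3=[t_3,t_3+\tau]$.

Fix $\zeta\in C_c^\infty((0,1))$ with $0\le\zeta\le2$ and $\int\zeta=1$, and define
$$
\lambda(t)=\frac hL\,\zeta\Big(\frac{t-t_1}\delta\Big)+(1-\beta)h\,\zeta\Big(\frac{t-t_2}\delta\Big)+\beta h\,\zeta\Big(\frac{t-t_4}\delta\Big).
$$
Let $\chi$ be a smooth function with values in $[0,1]$, supported in $I_3$ and equal to $1$ on $[t_3+\delta,t_3+\tau-\delta]$.

Agents belong to five types, assigned at time zero. The *scouts*, of type 5, have mass $\pi_5=e^{-\ell/2}$. Types $1,\dots,4$ form the *crowd* and share the remaining mass equally. (Four crowd types are needed only in Section 3.2.) Type $j$ has a continuous deterministic information $\lambda_j(t)\in[0,1]$, with
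$$
|\lambda_j-\lambda|\le11\iota\quad(j\le4),\qquad|\lambda_5-\lambda-\chi|\le11\iota.\tag{3.2}
$$
Conditionally on type $j$, the position solves (2.3) with target $m^j_t=e_t+\lambda_j(t)(f_t-e_t)$. We write $\rho^j_t$, $\mathbb P^j$, $\mathbb E^j$ for the conditional law, probability and expectation.

The swarm is *prepared* at time $t$ if, for every $j$,
$$
\mathbb E^j|X_t-e_t|^q<L,\qquad\mathbb P^j\big(L^{-1}<|X_t-e_t|<L\big)>e^{-L^{5/2}}.\tag{3.3}
$$

**Proposition 3.2.** *For every $x\in\mathcal U(a,b)$ there are $\vartheta,\eta,r,\theta,C>0$ such that the following holds for all large $L$, all $n\ge n_L$ and $\|\psi\|_\infty\le\theta$. If the swarm is prepared at time $0$ and $|e_0-x|<r$, then it is prepared at time $T$, and*
$$
|e_T-e_0-h\delta(z-e_0)|\le Ch\delta/L,\tag{3.4}
$$
$$
\sup_{t\le T}|e_t-e_0|\le h,\qquad\sup_{t\le T}\mathbb E|X_t-e_0|^q\le\mathbb E|X_0-e_0|^q+h,\qquad\mathbb E|X_T-e_T|^q\le h.\tag{3.5}
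$$

*Proof.* Let $D=D_a(x,b)>0$ and $J=D^2/(2\varsigma^2)$. By (U1), the segment $[x,a]$ contains no minimizer other than $a$. Moreover $D_a(x,y)\to\infty$ as $y\to a$. Using also (U2), we can fix $r_0>0$ such that:

- $|x-a|\ge6r_0$, and $[x,a]$ is at distance at least $6r_0$ from $\mathcal M\setminus\{a\}$;
- $D_a(y,y')\ge D+r_0$ whenever $y\in B_{r_0}(x)$, $a'\in\mathcal M\setminus\{b\}$, and $y'\in B_{2r_0}(a')\setminus\{a\}$.

The constant $\eta$ is chosen small in terms of $x$, $r_0$ and the constants of Lemma 2.3, but independently of $L$. We set
$$
r=\eta^3,\qquad\gamma=\frac{D\eta^2}{4\varsigma^2}<\frac J8,\qquad\vartheta=2(J-2\gamma),
$$
and we require $\overline B_{2r}(x)\subset\mathcal U(a,b)\cap B_{r_0}(x)$. With these choices,
$$
\pi_5\,e^{-(J-2\gamma)/\tau}=e^{-\ell},\qquad J/\tau\le2\ell/3,\tag{3.6}
$$
and $\gamma/\tau$ is a positive constant times $\ell$. Below, $o(\cdot)$ refers to $L\to\infty$, uniformly in the data and in $n\ge n_L$.

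*Step 1: moment bounds.* As long as $m_1(\rho_t)\le L$, (2.1) gives $|f_t|+|e_t|\le CL$. Since $\int_0^T\mathbb E(\Lambda_t)\,dt\le Ch\delta$, (2.2) gives $|e_t-e_0|\le CLh\delta\le h$. All targets are then within $CLh$ of $e_0$, except that of the scouts on $I_3$, which is within $CL$. By (2.4),
$$
\mathbb E|X_t-e_0|^q\le e^{-ct}\,\mathbb E|X_0-e_0|^q+C(Lh)^q+C\pi_5L^q .
$$
Hence $m_1(\rho_t)\le C+2L^{1/q}<L$. By continuity these bounds hold on all of $[0,T]$, and (3.5) follows.

They also show that $|f_t|\le C$ for $t\ge t_1$. Using (2.2) and (2.4) again, we obtain
$$
|m^j_t-e_0|\le e^{-L^5/2}\ \text{ on }[0,t_1],\qquad\mathbb E^j|X_{t_1}-e_0|^q\le e^{-cL^3}.\tag{3.7}
$$
On $[t_1,T]$ every target is within $Ch$ of $e_0$, except that of the scouts on $I_3$, which is bounded. In particular, the first inequality of (3.3) holds at time $T$.

*Step 2: the Gibbs mean on $I_1$.* Fix a type $j$. Let $\tilde X$ be the free motion centred at $e_0$, started from $X_0$ and driven by $B$. Put $Y=X_0-e_0$. For $|t-t_1|\le1$ and $y$ in a fixed compact annulus around $e_0$, formula (2.5) shows that the density of $\tilde X_t$ is
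$$
(1+o(1))\,c_t\,|y-e_0|^{-\kappa}\;\mathbb E^j\Big[|Y|^s\exp\Big(-\frac{\log^2(|y-e_0|/|Y|)}{2\varsigma^2t}\Big)\Big],
$$
where $c_t\ge e^{-CL^3}$ does not depend on $y$.

By (3.3), the expectation is at least $cL^{-s}e^{-L^{5/2}}$. Since $q=s+1$, the event $\{|\log|Y||>L^{11/4}\}$ contributes at most $2Le^{-L^{11/4}}$, which is negligible in comparison. On the complementary event, the exponential depends on $y$ only through a factor $1+o(1)$. So the density equals $(1+o(1))A^j_t|y-e_0|^{-\kappa}$, with $A^j_t\ge e^{-CL^3}$.

By (3.7) and Lemma 2.2 with $R=L^4$, we have $|X-\tilde X|\le\delta$ on $[0,t_1]$, outside an event of probability $e^{-cL^5}$. For $t\in I_1$, apply (2.8) on $[t-\delta,t]$. This gives
$$
\rho^j_t=(1+o(1))A^j_{t-\delta}\,|a'-e_0|^{-\kappa}\quad\text{on }U_{a'},\ \text{ for every }a'\in\mathcal M .
$$
Summing over the types and using Lemma 2.1(2), we get $f_t=H(e_0)+o(1)+O(\theta)$. By (U3), we can fix $\theta$ so small that
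$$
c\le|f_t-e_t|\le C\quad\text{on }I_1.\tag{3.8}
$$

*Step 3: the effect of the first pulse.* Let $e'=e_{t_1+\delta}$, $Y'=X_{t_1+\delta}-e'$, and $\sigma=h\sqrt\delta/L$. On $I_1$ we have $|m^j_t-e_0|\le Ch/L$ and $|e_t-e_0|\le C\sigma\sqrt\delta$. By (2.4) and (3.7), also $\mathbb E^j|X_t-e_0|^2\le C\sigma^2$ there. It follows that $|m^j_t-X_t|-\lambda(t)|f_t-e_t|$ has $L^2$ norm $O(\sigma)$. Itô's isometry then gives
$$
\mathbb E^j\Big|Y'-\varsigma\int_{I_1}\lambda(t)|f_t-e_t|\,dB_t\Big|^2\le C\delta\sigma^2 .
$$
By (3.8), the stochastic integral is an isotropic Gaussian with variance comparable to $\sigma^2$. This proves the first of the bounds
$$
\mathbb P^j(|Y'|\ge\sigma)\ge c,\qquad\mathbb P^j(|Y'|>Ch)\le e^{-cL^3}.\tag{3.9}
$$
For the second, note that $|X_{t_1}-e'|\le h$ outside an event of probability $e^{-cL^3}$, by (3.7). Then apply Lemma 2.2 on $I_1$, with $R=1$ and the constant solution $\tilde Z\equiv e'$.

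*Step 4: the nearest minimizer dominates.* Let $\tilde X$ now be the free motion centred at $e'$, started from $X_{t_1+\delta}$ at time $t_1+\delta$. For $t\in[t_2-\delta,T]$, it has run for a time $u=1+O(L^{-2})$. Its density at $y$ is $\mathbb E^jk_u(Y',y-e')$.

Let $y,y'$ range in a fixed compact annulus around $e'$. By (2.5) and (3.9):

- the event $\{|Y'|>Ch\}$ contributes at most $Ce^{-cL^3}$;
- on $\{|Y'|\le Ch\}$, the kernel is at most $e^{-\ell+o(\ell)}$;
- on $\{\sigma\le|Y'|\le Ch\}$, which has probability at least $c$, the kernel equals $e^{-\ell+o(\ell)}$;
- on $\{|Y'|\le Ch\}$, we have $k_u(Y',y'-e')\le e^{-cL}k_u(Y',y-e')$ whenever $|y'-e'|\ge(1+c_0)|y-e'|$, for fixed $c_0>0$.

The last bound holds because the quantity squared in (2.5) is at least $L-C$ for $y$, and is larger by at least $\log(1+c_0)$ for $y'$.

On $[t_1+\delta,t_2]$ the targets are within $C\iota$ of $e'$, and we use Lemma 2.2 with $R=L^4$. From $t_2$ on, they are within $Ch$ of $e'$, up to time $T$ for the crowd and up to time $t_3$ for the scouts. This second interval has length $O(L^{-2})$, and we use Lemma 2.2 with $R=L/2$. Thus $|X-\tilde X|\le h^{1/2}$ on both intervals, outside an event of probability $e^{-cL^4}$.

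Now (2.8) on $[t-\delta,t]$, together with (U1), yields
$$
\rho^j_t=e^{-\ell+o(\ell)}\ \text{ on every }U_{a'},\qquad\sup_{U_{a'}}\rho^j_t\le e^{-cL}\inf_{U_a}\rho^j_t\ \text{ for }a'\ne a.\tag{3.10}
$$
This holds for $t\in[t_2,T]$ if $j\le4$, and for $t\in I_2$ if $j=5$. By Lemma 2.1(1),
$$
|f_t-a|\le CL^{-2}\quad\text{on }I_2.\tag{3.11}
$$
The same coupling, (3.9) and the lognormal law of $|\tilde X-e'|$ give
$$
\mathbb P^5(|X_t-e_0|>1/L)\le e^{-\ell+o(\ell)}\le e^{-J/\tau}\quad\text{for }t\in I_2,\tag{3.12}
$$
where the last inequality uses (3.6).

*Step 5: the scouts do not move the Gibbs mean on $I_3$.* Suppose that $t\in I_3$ and that $|f-a|\le1/L$ on $[t_3,t]$. Let $Z$ be the free motion centred at $a$, started from the position of a scout at time $t_3$.

On the two end intervals of $I_3$, of length $\delta$, use Lemma 2.2 with $\Delta=C$ and $R=\delta^{1/4}$. In between, use it with $\Delta=2/L$ and $R=\log L$. We obtain
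$$
\mathbb P^5\Big(\sup_{[t_3,t]}|X-Z|>CL^{-1/2}\Big)\le e^{-cL^2\log^2L}.\tag{3.13}
$$
The right-hand side is smaller than any fixed power of $e^{-1/\tau}$.

Let $a'\ne a$. The $D_a$-distance between $B_{2r}(x)$ and $B_r(a')$ is at least $D-C\eta^3$. For small $\eta$, (2.6), (3.12) and (3.13) therefore give
$$
\mathbb P^5\big(X_{t-\delta}\in B_{r/2}(a')\big)\le e^{-(J-\gamma/2)/\tau}.
$$
If $t-\delta\le t_3$, this follows from (3.12) alone.

On $[t-\delta,t]$ the scouts' target lies within $o(1)$ of $[e_0,a]$, hence at distance at least $4r_0$ from $a'$. So (2.7) applies and gives $\rho^5_t\le e^{-(J-\gamma)/\tau}$ on $U_{a'}$. By (3.6),
$$
\pi_5\rho^5_t\le e^{-\ell-\gamma/\tau}\quad\text{on }U_{a'} .
$$
Combining this with (3.10) for the crowd and with Lemma 2.1(1), we find $|f_t-a|\le CL^{-2}<1/L$. By (3.11) and the continuity of $f$, the assumption of this step therefore holds on all of $I_3$. In particular, so does (3.13).

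*Step 6: the minimizer $b$ dominates on $I_4$.* Let $t\in I_4$. We apply (2.7) on $[t_3+\tau,t]$. This interval has length $\eta\tau(1+o(1))$, and on it the scouts' target is within $Ch$ of $e_0$.

Let $a'\ne b$; this includes $a'=a$. By the choice of $r_0$ and by (2.6), (3.12), (3.13),
$$
\mathbb P^5\big(X_{t_3+\tau}\in B_{r_0}(a')\big)\le3e^{-J/\tau}.
$$
Scouts that are outside $B_{r_0}(a')$ at time $t_3+\tau$ contribute at most $L^Ce^{-c/(\eta\tau)}$ to the density on $U_{a'}$, with $c$ independent of $\eta$. For small $\eta$, we conclude that
$$
\pi_5\rho^5_t\le\pi_5e^{-(J-\gamma)/\tau}=e^{-\ell-\gamma/\tau}\quad\text{on }U_{a'},\ a'\neq b.\tag{3.14}
$$

For a lower bound near $b$, take $x'$ on a minimizing $D_a$-geodesic from $x$ to $b$, with $D_a(x',b)=\eta^2$. Then $D_a(x,x')=D-\eta^2$ and $|x'-b|\le C\eta^2$. By (2.6), (3.12) and (3.13),
$$
\mathbb P^5\big(X_{t_3+\tau}\in B_r(x')\big)\ge\exp\Big(-\frac{J-4\gamma+C\eta^3}\tau\Big).
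$$
By (2.7), the transition density from $B_r(x')$ to $U_b$ is at least $e^{-C\eta^3/\tau}$; for small $\eta$, the error term $Ce^{-c/(\eta\tau)}$ is negligible. The constants here do not depend on $\eta$, whereas $\gamma$ is of order $\eta^2$. Hence, for small $\eta$,
$$
\pi_5\rho^5_t\ge\pi_5e^{-(J-3\gamma)/\tau}=e^{-\ell+\gamma/\tau}\quad\text{on }U_b.\tag{3.15}
$$
Now (3.10), (3.14), (3.15) and Lemma 2.1(1) give
$$
|f_t-b|\le CL^{-2}\quad\text{on }I_4.\tag{3.16}
$$

*Step 7: conclusion.* At time $T$, each crowd type has mass at least $e^{-CL^2}$ in $U_a$, by (3.10). The scouts have at least this mass in $U_b$, by (3.15). This proves the second inequality of (3.3) at time $T$.

Finally, integrate (2.2). The first pulse, the function $\chi$ and the errors in (3.2) together contribute $O(h\delta/L)$. By (3.11) and (3.16), the two other pulses contribute
$$
h\delta\big[(1-\beta)(a-e_0)+\beta(b-e_0)+O(L^{-2})\big].
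$$
This is (3.4). ∎

### 3.2. An admissible operator generating the cycles

System (1.1) is autonomous, so the schedule needs a clock. We store it in the small differences between the information rates of the crowd types.

**Lemma 3.3.** *Let $\lambda,\chi$ be obtained on $[0,+\infty)$ by concatenating cycles with the same large $L$, all but finitely many of which are identical. There are an admissible $\mathcal T$ and functions $\lambda_1<\dots<\lambda_5$, with values in $[\iota,1-\iota]$ and satisfying (3.2), with the following property. If $\Lambda_0=\lambda_j(0)$ with probability $\pi_j$ for each $j$, then $\Lambda_t=\lambda_j(t)$ on that event for all $t\ge0$. The operator $\mathcal T_\Psi(x,\cdot)$ depends only on the $\lambda$-marginal of $\Psi$.*

*Proof.* Let $\lambda,\chi$ be $T$-periodic on $[t_*,+\infty)$, and put $\phi=2\pi t/T$. Define
$$
\lambda_1=\lambda+\iota,\qquad\lambda_2=\lambda+\iota(3+\cos\phi),\qquad\lambda_3=\lambda+\iota(6+\sin\phi),
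$$
$$
\lambda_4=\lambda+\iota(8+e^{-t}),\qquad\lambda_5=\lambda+10\iota+(1-11\iota)\chi .
$$
These functions take values in $[\iota,1-\iota]$, satisfy (3.2), and are ordered with gaps of at least $\iota$. In this proof constants may depend on $L$ and $t_*$.

Let $\sigma_t=\sum_j\pi_j\delta_{\lambda_j(t)}$. Because of the ordering,
$$
W_1(\sigma_t,\sigma_{t'})=\sum_j\pi_j|\lambda_j(t)-\lambda_j(t')| .
$$
Taking differences with $\lambda_1$, we see that $(\cos\phi,\sin\phi,e^{-t})$ is a Lipschitz function of $\sigma_t$.

Each $\dot\lambda_j(t)$ is in turn a Lipschitz function of this triple. For $t,t'\ge t_*$ this follows from periodicity. Otherwise $|e^{-t}-e^{-t'}|\ge c\min\{1,|t-t'|\}$, and $\dot\lambda_j$ is bounded and Lipschitz in time.

For $i\ne j$, the pairs $(\sigma_t,\lambda_i(t))$ and $(\sigma_{t'},\lambda_j(t'))$ are at a distance bounded below, because
$$
\iota\le|\lambda_i(t)-\lambda_j(t')|+CW_1(\sigma_t,\sigma_{t'}).
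$$
Thus $F(\sigma_t,\lambda_j(t))=\dot\lambda_j(t)$ defines a bounded Lipschitz function on the set of all these pairs. By McShane's theorem [12] and a truncation, it extends to a bounded Lipschitz function on $\mathcal P([0,1])\times[0,1]$.

Take a Lipschitz function $\Xi$ with values in $[0,1]$, equal to $1$ on $[\iota,1-\iota]$ and to $0$ outside $[\iota/2,1-\iota/2]$. If $\sigma$ is the $\lambda$-marginal of $\Psi$, set
$$
\mathcal T_\Psi(x,l)=\Xi(l)F(\sigma,l)+(1-\Xi(l))\big(\tfrac12-l\big).
$$
This operator is bounded and Lipschitz, and it equals $\frac12-l$ near the endpoints. Hence (T1)–(T3) hold. The functions $\lambda_j$ solve the resulting closed equation for $\Lambda$, and uniqueness concludes the proof. ∎

We can now prove the main theorem.

*Proof of Theorem 3.1.* For $x\in S$, let $r(x)$ and $\theta(x)$ be given by Proposition 3.2. Cover $S$ by finitely many balls $B_{r(x_i)/2}(x_i)$, with $x_1=z$. Let $r_*=\min_ir(x_i)/2$ and $\theta=\min_i\theta(x_i)$.

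For large $L$, put $\alpha=h\delta$ and
$$
y_k=z+(1-\alpha)^k(e(\mu_0)-z)\in S .
$$
In cycle $k\ge0$, use the parameters of a point $x_i$ whose ball contains $y_k$, and choose $x_1$ for all large $k$. Let $\mathcal T$ and $\sigma_0$ be given by Lemma 3.3. They depend on neither $n$ nor $\psi$, and $\Lambda_t\ge\iota$.

Since $\mu_0\in\mathcal P_q$ is not a Dirac mass, it satisfies (3.3) for large $L$. These inequalities persist on a $W_q$-neighbourhood $\mathcal O$ of $\mu_0$. Shrink $\mathcal O$ so that $|e(\mu)-e(\mu_0)|\le1/L$ on it. If $\Sigma_0=\mu\otimes\sigma_0$ with $\mu\in\mathcal O$, every type starts with law $\mu$, so the swarm is prepared.

Let $n\ge n_L$, and let $\bar e_k$ be the mean at the start of cycle $k$. Suppose that the swarm is prepared at that time and that $|\bar e_k-y_k|<r_*$. Then Proposition 3.2 applies. The swarm is prepared at the start of the next cycle, and
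$$
|\bar e_{k+1}-y_{k+1}|\le(1-\alpha)|\bar e_k-y_k|+C\alpha/L .
$$
For large $L$, induction gives $|\bar e_k-y_k|\le C/L<r_*$ for all $k$.

By (3.5), $\operatorname{dist}(e_t,S)\le C/L+h$ at all times. Moreover $\mathbb E|X_t-\bar e_k|^q\le2h$ throughout cycle $k\ge1$. During that cycle, therefore,
$$
\big(\mathbb E|X_t-z|^2\big)^{1/2}\le(2h)^{1/q}+C/L+(1-\alpha)^k|e(\mu_0)-z| .
$$
Choose first $L$ and then $T_\varepsilon$ large, and set $n_\varepsilon=n_L$. This proves (3.1). ∎

## 4. Concentration is confined to the convex hull

In the opposite direction, the arguments of [1, Section 4] adapt to give the following restriction on all admissible operators.

**Proposition 4.1.** *Assume (E1)–(E2). Let $\mathcal T$ be admissible, let $\psi=0$, and let $X_0\in L^4$ have some $a\in\mathcal M$ in the support of its law. If $\mathbb E|X_t-z|^2\le\varepsilon$ for all $t\ge T_0$ and all $n\ge n_0$, then*
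$$
\operatorname{dist}(z,\operatorname{conv}\mathcal M)\le\sqrt\varepsilon .
$$

*Proof.* For $t\ge T_0$ and $n\ge n_0$, the laws $\Sigma_t$ lie in a fixed $W_1$-compact set, and $\rho_t$ gives mass at least $1/2$ to a fixed ball. By (T1) and (T3),
$$
\frac d{dt}\mathbb E(\Lambda_t)\ge-C\,\mathbb E(\Lambda_t)+c .
$$
Hence $\mathbb E(\Lambda_t)\ge c_1>0$ for $t\ge T_0+1$, uniformly in $n$.

Fix $T>T_0+1$. By (2.1) and Grönwall's inequality, the targets are bounded on $[0,T]$ uniformly in $n$. This bound is all that the proof of [1, Proposition 4.4] uses. It yields $\rho_t(B_r(a))\ge c(r,T)>0$ for every $r>0$, every $t\le T$ and every $n$.

Outside any neighbourhood of $\mathcal M$, the energy is at least some $2\epsilon>0$. On a small ball $B_r(a)$ it is at most $\epsilon$. So the Gibbs mass and first moment outside that neighbourhood are $O(e^{-n\epsilon})$. With $K=\operatorname{conv}\mathcal M$, it follows that $\sup_{t\le T}\operatorname{dist}(f_t,K)\to0$ as $n\to\infty$.

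By (2.2), $e_T$ is a convex combination of $e_{T_0+1}$ and the points $f_t$, and the weight of $e_{T_0+1}$ is at most $e^{-c_1(T-T_0-1)}$. Since $|e_t-z|\le\sqrt\varepsilon$ for $t\ge T_0$, letting $n\to\infty$ gives
$$
\operatorname{dist}(z,K)\le\sqrt\varepsilon+Ce^{-c_1(T-T_0-1)} .
$$
Let $T\to\infty$. ∎

## 5. Application to multi-well energies

Throughout this section $d\ge2$, $0<\varsigma^2d<2$, and (E1)–(E2) hold with $\#\mathcal M\ge2$.

Given $\mu_0\in\mathcal P_q(\mathbb R^d)$, we say that the swarm can be *held at $z$ with accuracy $\varepsilon$* if there are an admissible $\mathcal T$ and an initial information law such that $\mathbb E|X_t-z|^2\le\varepsilon$ for all $t\ge T_\varepsilon$ and $n\ge n_\varepsilon$. We require this for all initial position laws in a $W_q$-neighbourhood of $\mu_0$, with the same $T_\varepsilon$ and $n_\varepsilon$.

**Corollary 5.1.** *Let $a,b$ be a closest pair of points of $\mathcal M$. For all but finitely many $z\in[a,b]$, the swarm can be held at $z$ with any accuracy, from every non-Dirac $\mu_0\in\mathcal P_q$ whose mean is sufficiently close to $z$. For every $z\in[a,b]$ and $\varepsilon>0$, it can be held at $z$ with accuracy $\varepsilon$ from some nondegenerate Gaussian law.*

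*Proof.* Let $x$ lie strictly between $a$ and the midpoint. For $a'\ne a$ we have $|a'-a|\ge|b-a|>2|x-a|$, which gives (U1).

Next, $D_a(x,b)=\log(|b-a|/|x-a|)$. For $a'\notin\{a,b\}$, the radial term of $D_a(x,a')$ is at least as large. Either it is strictly larger or the angle is nonzero. This gives (U2).

Finally, $H(x)=x$ means that
$$
\sum_{a'\in\mathcal M}w_{a'}|a'-x|^{-\kappa}(a'-x)=0 .
$$
The left-hand side is real-analytic on the open segment $(a,b)$, and its norm tends to infinity at both ends. It therefore has finitely many zeros there.

Exchanging $a$ and $b$, we see that all but finitely many points of $[a,b]$ lie in one of the open sets $\mathcal U(a,b)$ and $\mathcal U(b,a)$. Theorem 3.1 gives the first claim. For the second, apply it at a nearby non-exceptional point. ∎

Gaussian laws satisfy the moment and support hypotheses of [1]. So for every energy in our class with more than one minimizer, there is an admissible $\mathcal T$ for which the swarm approaches none of them.

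**Corollary 5.2.** *Let $\mathcal M=\{a,b\}$. Let $\mu_0\in\mathcal P_q$ not be a Dirac mass. Suppose that its mean is strictly closer to $a$ than to $b$ and does not lie on the line through them. Then the swarm can be held, with any accuracy, at every point of $[a,\frac{a+b}2]$.*

*Consequently, $[a,b]$ is exactly the set of points at which the swarm can be held with any accuracy from some $\mu_0\in\mathcal P_q\cap\mathcal P_4$ whose support meets $\mathcal M$.*

*Proof.* Condition (U2) is empty. The equation $H(x)=x$ has a single solution $z^*$, namely the point of $(a,b)$ where
$$
w_a|x-a|^{1-\kappa}=w_b|x-b|^{1-\kappa}.
$$
Thus $\mathcal U(a,b)$ is the open half-space of points closer to $a$, with $a$ and $z^*$ removed.

If $z\neq z^*$ lies in the open half-segment, then $[e(\mu_0),z]$ meets the line through $a$ and $b$ only at $z$. So Theorem 3.1 applies. The remaining points follow by approximation. The last assertion follows by exchanging $a$ and $b$, taking $\mu_0$ Gaussian, and using Proposition 4.1. ∎

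We conclude with a lower bound in the setting of a unique minimizer. Fix $a_*\in\mathcal M$. Let $\varphi$ be a smooth Lipschitz function with values in $[0,1]$, equal to $0$ near $a_*$ and to $1$ near the other points of $\mathcal M$. For $g\in(0,1]$, the energy
$$
\mathcal E_g=\mathcal E+g\varphi
$$
has the unique global minimizer $a_*$. If $\nu\ge2$, it belongs after a translation to the class treated in [1, Section 5].

**Corollary 5.3.** *There are an admissible $\mathcal T$, an initial law $\Sigma_0$ with Gaussian positions and positive information, and constants $c,\theta,n_0>0$, all independent of $g$, such that system (1.1) for the energy $\mathcal E_g$ satisfies*
$$
\mathcal E_g(e(\rho_t))\ge\min\mathcal E_g+c\qquad\text{for all }t\ge0\text{ and all }n_0\le n\le\theta/g .
$$

*Proof.* By the proof of Corollary 5.1, we can choose a closest pair $a,b$ and a point $z\in(a,b)\cap\mathcal U(a,b)$. Let $\mu_0$ be a Gaussian with mean $z$, so that $S=\{z\}$. Choose $\varepsilon$ such that $\mathcal E\ge\mathcal E(z)/2>0$ on $\overline B_\varepsilon(z)$.

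The Gibbs weight of $\mathcal E_g$ is $e^{-n\mathcal E-\psi}$ with $\psi=ng\varphi$, and $\|\psi\|_\infty\le\theta$ when $n\le\theta/g$. The first estimate in (3.1) gives the claim, with $c=\mathcal E(z)/2$. ∎

It is natural that $n$ must be of order $1/g$ to tell the wells apart. Corollary 5.3 shows that below this scale the mean of the swarm may enter none of them, although each would give an energy error of at most $g$.
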